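# Near-minimax Prediction in Polynomial Time for Convex Classes of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimax regret under logarithmic loss can be approached by an efficient predictor. Consider any convex class of static experts in which the probabilities that two experts give to a symbol differ by a factor of at most $B$. We construct a strategy whose worst-case regret is at most $6B$ times the minimax regret of that class, whatever the sequence length, the alphabet size and the dimension of the class. Given a convex optimization routine for the class, the strategy runs in randomized polynomial time. It replaces the future outcomes in Shtarkov's sum by the outputs of a log-concave location channel. We extend the result to Markov experts, portfolio selection and regression. Finally, we prove that the order $B$ is optimal: no strategy making polynomially many calls to the routine can guarantee the factor $B/20$.

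**Keywords:** Universal prediction, universal coding, normalized maximum likelihood, log-concave functions, oracle complexity.

## 1. Introduction

A forecaster reads a sequence $y_1,\ldots,y_n$ over a finite alphabet $\mathcal Y$. Before seeing $y_t$ it announces a distribution $p(\cdot\mid y^{t-1})$, and it then pays $-\ln p(y_t\mid y^{t-1})$. Nothing is assumed about the sequence. The total loss is compared with that of the best member of a class $\mathcal F$ of experts, and the difference is called the regret. In coding terms, it is the pointwise redundancy of a sequential code.

Shtarkov [23] showed that the normalized maximum likelihood distribution has the smallest worst-case regret. Opper and Haussler [20] and Cesa-Bianchi and Lugosi [7] bounded this minimax regret for large nonparametric classes. Their bounds were refined by Bilodeau, Foster and Roy [5] and by Jia, Polyanskiy and Rakhlin [14]. For Gaussian location models, Mourtada [18] determined the minimax regret up to a constant factor.

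These results say what a forecaster with unlimited computing power can do. As pointed out in [7], the obstacle to using Shtarkov's strategy is the cost of its conditionals, each of which is a ratio of two exponentially long sums. The same paper shows that the usual substitute, a Bayesian mixture, can be far from minimax.

Efficient and nearly optimal strategies have since been found one class at a time, for instance for simple parametric families [3], Hölder classes [10] and monotone experts [16]. Log-concave sampling implements mixtures over convex sets [15, 19], with guarantees that grow with the dimension. Reductions to maximum likelihood [4] give sublinear regret, at rates well above the minimax ones. Here we look for one efficient algorithm that is within a constant factor of the minimax regret on every convex class.

**Definitions.** Let $m=|\mathcal Y|$. For a strategy $p$, write $p(y^t)=\prod_{s\le t}p(y_s\mid y^{s-1})$, and put

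$$R_n(p,\mathcal F)=\max_{y^n}\ln\frac{\max_{f\in\mathcal F}f(y^n)}{p(y^n)},\qquad R_n(\mathcal F)=\min_pR_n(p,\mathcal F).$$

A *static* expert is a list $f=(f_1,\ldots,f_n)$ of distributions on $\mathcal Y$, and $f(y^t)=\prod_{s\le t}f_s(y_s)$. We regard $f$ as a point of $\mathbb R^{nm}$. A *convex class* is a nonempty compact convex set of such points, all of whose coordinates are positive. Convex sets of memoryless sources are a special case. The *spread* of the class is

$$\max_{t,y}\ \max_{f,h\in\mathcal F}\frac{f_t(y)}{h_t(y)} .$$

Finite spread is what the metric of [7] requires. Individual probabilities may be very small, as they must be on a large alphabet.

The forecaster has access to $\mathcal F$ through an *oracle* which, given a concave function $\phi:\mathbb R^{nm}\to\mathbb R$, returns $\max_{\mathcal F}\phi$. Our algorithm submits only linear functions and explicit penalized log-likelihoods, and it needs the answers only to polynomially many bits. The ellipsoid method supplies such answers in polynomial time under the usual descriptions of a convex set [11]. Examples are a rational polytope with a separation routine, and a membership test together with the affine hull and an inscribed ball.

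Our contribution is to determine, up to a universal constant, the price of efficiency for convex classes of spread at most $B$:

1. One polynomial-time algorithm has regret at most $6B\,R_n(\mathcal F)+\varepsilon$ on every such class (Theorem 4).
2. For $B\ge8$, no algorithm making polynomially many oracle calls can guarantee $(B/20)R_n(\mathcal F)+1$ (Theorem 10).

To our knowledge, no efficient strategy with a bounded ratio to the minimax regret was known, even for convex classes of binary experts predicting in $[1/4,3/4]$. The second statement also bears on the question, raised in [7], of whether the experts' probabilities must be bounded away from zero. Entropy bounds can dispense with this assumption [14], but efficient near-minimax prediction cannot.

Section 2 collects the tools. Section 3 defines the strategy and proves the main theorem. Section 4 gives examples and extensions, including experts that depend on the past. Section 5 proves the lower bound.

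## 2. Shtarkov's theorem, log-concave integrals

PROPOSITION 1. *(Shtarkov [23]) For every class of experts,*

$$R_n(\mathcal F)=\ln\sum_{y^n}\max_{f\in\mathcal F}f(y^n).$$

*In particular, $R_n(\mathcal F)\le\ln|\mathcal F|$ for a finite class.*

Suppose for a moment that the outcomes were real and the experts were Gaussian densities with means in a convex set. The maximized likelihood would then be a log-concave function of the data. Its integral is the Wills functional of convex geometry, an identification due to Mourtada [18]. Such integrals have two useful properties, one structural and one algorithmic.

PROPOSITION 2. *(Prékopa [21]) If $F(\theta,z)\ge0$ is jointly log-concave, then $\theta\mapsto\int F(\theta,z)\,dz$ is log-concave.*

PROPOSITION 3. *(Dyer, Frieze and Kannan [9]; see also [2, 17]) Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $\Psi(z)\ge\Psi(0)+\|z\|-\Lambda$ for all $z$, where $\Lambda\ge2$ is known. For $\varepsilon,\eta\in(0,1)$, a randomized algorithm computes $\ln\int e^{-\Psi}$ to within $\varepsilon$ with probability at least $1-\eta$. The number of arithmetic operations, the number of evaluations of $\Psi$, and their precision in bits are polynomial in $d$, $\ln\Lambda$, $1/\varepsilon$ and $\ln(1/\eta)$.*

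The Appendix derives this form from the volume algorithm of [9].

Shtarkov's sum runs over a discrete set, so neither proposition applies to it. We shall construct a log-concave location model that is more informative than a discrete outcome, and that becomes less informative once the class is shrunk by a factor of order $B$.

## 3. Main result

We first define the noise of the location model. Let $g\in\mathbb R^m$ have positive entries with sum $\gamma\le1$, and put $\lambda=2/\gamma$. Let $\zeta$ be exponential with rate 2 and let $\xi_y$, $y\in\mathcal Y$, be exponential with rate $\lambda$, all independent. Define

$$X_y=\zeta g_y-\xi_y .\tag{1}$$

Given $\zeta$, the vector $X$ has density $\lambda^m\exp(\lambda\sum_yx_y-2\zeta)$ on the set where $x_y\le\zeta g_y$ for all $y$. Integrating over $\zeta$ shows that $X$ has the log-concave density

$$\rho(x)=\frac{\lambda^m}{2}\exp\Big(\lambda\sum_yx_y-4M(x)\Big),\qquad M(x)=\max_y\frac{x_y^+}{g_y}.\tag{2}$$

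For a convex class $\mathcal F$ of spread at most $B$, let $g_t(y)=\min_{\mathcal F}f_t(y)$, and let $g_{\min}$ be the smallest of these numbers. Then

$$g_t\le f_t\le Bg_t\qquad\text{for all }f\in\mathcal F.\tag{3}$$

Let $\rho_t$ be the density (2) built from $g_t$. Define

$$\Phi_t(y^t)=\int\max_{f\in\mathcal F}\Big[f(y^t)\prod_{s>t}\rho_s(z_s-f_s)\Big]\,dz_{t+1}\cdots dz_n ,\tag{4}$$

so that $\Phi_n(y^n)=\max_{\mathcal F}f(y^n)$. Our strategy is

$$p(y\mid y^{t-1})=\frac{\Phi_t(y^{t-1}y)}{\sum_{y'}\Phi_t(y^{t-1}y')}.\tag{5}$$

THEOREM 4. *For every convex class $\mathcal F$ of static experts with spread at most $B$, the strategy (5) satisfies*

$$R_n(\mathcal F)\le R_n(p,\mathcal F)\le\ln\Phi_0\le6B\,R_n(\mathcal F).$$

*For any $\varepsilon,\eta\in(0,1)$ it has a randomized implementation whose regret on any sequence is at most $6B\,R_n(\mathcal F)+\varepsilon$ with probability at least $1-\eta$. The number of oracle calls and arithmetic operations is polynomial in $n$, $m$, $\ln(1/g_{\min})$, $1/\varepsilon$ and $\ln(1/\eta)$.*

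**Remark.** The strategy has no tuning parameter, and it uses neither a covering of $\mathcal F$ nor an estimate of $R_n(\mathcal F)$. The theorem also gives a polynomial-time approximation of the minimax regret itself, namely $\ln\Phi_0$.

**Remark.** Predicting with a tractable upper bound on the value of the remaining game is the relaxation method of Rakhlin, Shamir and Sridharan [22]. The density (2) decays exponentially in the gauge of a simplex, like the $K$-norm densities of Hardt and Talwar [12]. Thus $\Phi_0$ is a generalized Wills functional in the spirit of [1]. The new ingredient is the two-sided comparison in Lemmas 5 and 6.

To state the comparison, call a *channel* a family $U=\{U_f:f\in\mathcal F\}$ of densities depending continuously on $f$. For a continuous weight $a:\mathcal F\to[0,\infty)$, let

$$S(a,U)=\int\max_{f\in\mathcal F}a(f)U_f(z)\,dz,$$

where the integral is a sum if the output is discrete. Write $U\preceq V$ if $S(a,U)\le S(a,V)$ for every $a$. Let $U\otimes V$ be the channel with densities $U_f(z)V_f(z')$. We use three elementary facts.

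(a) If $U$ is obtained by passing the output of $V$ through a Markov kernel that does not depend on $f$, then $U\preceq V$. To see this, move the maximum inside the integral against the kernel. This is the easy half of Blackwell's theorem [6].

(b) If $U\preceq V$, then $U\otimes T\preceq V\otimes T$. Indeed, apply the hypothesis to the weight $a(f)T_f(z')$ and integrate over $z'$.

(c) $S(1,U\otimes V)\le S(1,U)\,S(1,V)$, since the maximum of a product is at most the product of the maxima.

Let $U_t$ be the channel that outputs a symbol drawn from $f_t$. For $\theta\ge0$, let $V_t^\theta$ be the channel with densities $\rho_t(z-\theta f_t)$. In the next two proofs $t$ is fixed, and we write $f_y$ and $g_y$ for $f_t(y)$ and $g_t(y)$.

LEMMA 5. *If $f_t\ge g_t$ for all $f\in\mathcal F$, then $U_t\preceq V_t^1$.*

*Proof.* By (a), it suffices to turn $Z=f_t+X$ into an exact sample from $f_t$ without knowing $f$. For each $y$, create $N_y$ tokens labelled $y$. Take $N_y=0$ if $Z_y\le g_y$. Otherwise let $N_y$ be one plus a Poisson variable with mean $\lambda(Z_y-g_y)$.

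Condition on $\zeta$. By (1), $Z_y-g_y=L_y-\xi_y$, where

$$L_y=f_y-g_y+\zeta g_y\ge0 .$$

Regard $\xi_y$ as the first arrival of a Poisson process of rate $\lambda$. Then $N_y$ is distributed as the number of arrivals in $[0,L_y]$. Hence the $N_y$ are conditionally independent Poisson variables with means $\lambda L_y$. The total $T=\sum_yL_y=1-\gamma+\zeta\gamma$ does not depend on $f$.

Pick a token uniformly at random, if there is one. Given $\zeta$, we obtain the label $y$ with probability $L_y(1-e^{-\lambda T})/T$. After averaging over $\zeta$, this probability is

$$c_1(f_y-g_y)+c_2g_y,$$

where $c_1$ and $c_2$ depend only on $\gamma$. Since $\mathbf ET=1-1/\lambda$, Jensen's inequality and $e^{\lambda-1}\ge\lambda$ give

$$c_1=\mathbf E\int_0^\lambda e^{-uT}du\ \ge\ \frac{1-e^{1-\lambda}}{1-1/\lambda}\ \ge\ 1 .$$

Accept the label with probability $1/c_1$. The label $y$ is then obtained and accepted with probability $f_y-(1-c_2/c_1)g_y$. The remaining probability is $(1-c_2/c_1)\gamma$, and in that case we output a draw from $g/\gamma$. The output equals $y$ with probability exactly $f_y$. □

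LEMMA 6. *If (3) holds and $\theta=(\ln2)/(4B)$, then $V_t^\theta\preceq U_t$.*

*Proof.* We may assume that $\max a=a(h)=1$ for some $h\in\mathcal F$. Put $A_y=\max_fa(f)f_y$, so that $A_y\ge h_y$ and $S(a,U_t)=\sum_yA_y$. The substitution $z=\theta h_t+x$ gives

$$S(a,V_t^\theta)=\mathbf E\max_fa(f)\,r_f,\qquad r_f=\frac{\rho(X+\theta(h_t-f_t))}{\rho(X)} .$$

The coordinates of $h_t-f_t$ sum to zero, so by (2)

$$\ln r_f=4M(X)-4M\big(X+\theta(h_t-f_t)\big).\tag{6}$$

If $M(X)=0$, then $r_f\le1$ for every $f$. Otherwise one of the events $\Omega_y=\{M(X)=X_y/g_y>0\}$ occurs. On $\Omega_y$, the index $y$ minimizes $\xi_y/g_y$. Therefore

$$\mathbf P(\Omega_y)\le g_y/\gamma\le Bg_y,$$

where $\gamma\ge1/B$ follows by summing (3) over the alphabet.

On $\Omega_y$, bound the second maximum in (6) from below by its $y$-th term. Since $2^u\le1+u^+$ for $u\le1$, we get

$$r_f\le2^{(f_y-h_y)/(Bg_y)}\le1+\frac{(f_y-h_y)^+}{Bg_y}.$$

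If $f_y\le h_y$, this gives $a(f)r_f\le1$. If $f_y>h_y$, we use $Bg_y\ge h_y$ to obtain

$$a(f)r_f-1\le\frac{a(f)(f_y-h_y)-(1-a(f))Bg_y}{Bg_y}\le\frac{a(f)f_y-h_y}{Bg_y}.$$

In both cases $a(f)r_f\le1+(A_y-h_y)/(Bg_y)$. Consequently,

$$S(a,V_t^\theta)\le1+\sum_y\mathbf P(\Omega_y)\frac{A_y-h_y}{Bg_y}\le1+\sum_y(A_y-h_y)=S(a,U_t).\qquad\square$$

Neither lemma uses convexity. Convexity is needed to relate the two scales, and to compute (4).

*Proof. (Theorem 4)* Let $V_{>t}=\bigotimes_{s>t}V_s^1$ and $a(f)=f(y^{t-1})$. By Lemma 5 and (b),

$$\sum_y\Phi_t(y^{t-1}y)=S(a,U_t\otimes V_{>t})\le S(a,V_t^1\otimes V_{>t})=\Phi_{t-1}(y^{t-1}).\tag{7}$$

Thus $p(y_t\mid y^{t-1})\ge\Phi_t(y^t)/\Phi_{t-1}(y^{t-1})$. Multiplying over $t$ gives $R_n(p,\mathcal F)\le\ln\Phi_0$.

To bound $\Phi_0$, define

$$W(\theta)=\ln S\Big(1,\bigotimes_tV_t^\theta\Big)=\ln\int\max_{v\in\theta\mathcal F}\prod_t\rho_t(z_t-v_t)\,dz .$$

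The cone $\{(\theta,v):\theta\ge0,\ v\in\theta\mathcal F\}$ is convex, and partial maximization preserves concavity. So the integrand is jointly log-concave in $(\theta,z)$, and $W$ is concave by Proposition 2. Since $W(0)=0$,

$$\ln\Phi_0=W(1)\le W(\theta)/\theta\qquad(0<\theta\le1).\tag{8}$$

Take $\theta=(\ln2)/(4B)$. Applying Lemma 6 and (b) once for each round, and then Proposition 1, we find

$$W(\theta)\le\ln S\Big(1,\bigotimes_tU_t\Big)=R_n(\mathcal F).$$

As $4/\ln2<5.8$, the first assertion follows.

We turn to the implementation. The numbers $g_t(y)$ take $nm$ oracle calls. Lower estimates within one percent would also do, since only (3) was used. Up to a known factor, $\Phi_t(y^t)=\int e^{-\Psi}$, where

$$\Psi(z)=\min_{f\in\mathcal F}\Big[-\ln f(y^t)+\sum_{s>t}\psi_s(z_s-f_s)\Big],\qquad\psi_s(x)=4M_s(x)-\lambda_s\sum_yx_y ,$$

and $M_s,\lambda_s$ are the quantities in (2) for $g_s$. The bracket is jointly convex in $(z,f)$, so $\Psi$ is convex. One oracle call evaluates it. (To make the submitted function finite everywhere, continue the logarithm linearly below $g_{\min}$.)

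Each $\psi_s$ is $(6/g_{\min})$-Lipschitz in the $\ell_1$ norm. Also $4M_s(x)\ge2\lambda_s\sum_yx_y^+$, so $\psi_s(x)\ge\lambda_s\|x\|_1\ge2\|x\|_1$. Finally, $\psi_s(-f_s)=\lambda_s\le2/g_{\min}$. It follows that

$$\Psi(z)\ge\Psi(0)+2\|z\|_1-4n/g_{\min},$$

and Proposition 3 applies with $\Lambda=6nm/g_{\min}$.

In round $t$, estimate each of the $m$ numbers $\ln\Phi_t(y^{t-1}y)$ to within $\varepsilon/(2n)$, with failure probability $\eta/(nm)$, and use the estimates in (5). With probability at least $1-\eta$ all the estimates succeed. Each prediction is then at least $e^{-\varepsilon/n}$ times (5), which adds at most $\varepsilon$ to the regret. □

**Remark.** Each round uses fresh randomness, so the guarantee also holds when $y_t$ is chosen after seeing the prediction. The polynomial has the high degree of a volume algorithm, and we make no claim of practicality.

## 4. Applications

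### 4.1. Static classes

*Example: Shape constraints.* Let $\mathcal Y=\{0,1\}$ and $f_t(1)\in[\delta,1-\delta]$. Require $f_t(1)$ to be monotone with respect to a given partial order on the rounds. The class is an explicit polytope of spread at most $1/\delta$, so Theorem 4 gives regret at most $(6/\delta)R_n(\mathcal F)+\varepsilon$ in polynomial time.

For the natural order this is the monotone class of [7]. For total orders, the algorithm of [16] is optimal up to a logarithmic factor. Here no logarithm is lost, the order is arbitrary, and the minimax rate need not be known. The same conclusion holds for Lipschitz or total variation constraints on a graph, for convexity constraints, and for any intersection of these.

*Example: Smooth densities.* Let $\mathcal F$ consist of the memoryless sources on $[0,1]$ whose density lies in a closed convex set of 1-Lipschitz densities with values in $[1/b,b]$. Quantize the outcomes into $m=\lceil nb/\varepsilon\rceil$ equal cells. The quantized class is convex and has spread at most $b^2$. By (a), its minimax regret is at most $R_n(\mathcal F)$. Each log-density varies by at most $b/m$ on a cell. Spreading our predictions uniformly over the cells therefore gives regret at most $6b^2R_n(\mathcal F)+2\varepsilon$.

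### 4.2. Markov classes

A Markov expert of order $k$ is an array of conditional distributions $f_t(\cdot\mid x)$, where the context $x$ consists of the last $\min(k,t-1)$ outcomes. The dependence on $t$ is arbitrary. Convexity and the oracle now refer to these arrays.

THEOREM 7. *Let $\mathcal F$ be a convex class of Markov experts of order $k$ whose conditional probabilities are all at least $\delta$. There is a randomized strategy whose regret on any sequence is, with probability at least $1-\eta$, at most*

$$6(k+1)\,m^k\delta^{-(k+1)}R_n(\mathcal F)+\varepsilon .$$

*Its cost is polynomial in $n$, $m^{k+1}$, $\ln(1/\delta)$, $1/\varepsilon$ and $\ln(1/\eta)$.*

*Proof.* Let $\rho$ be the density (2) with $g_y=\delta$ for all $y$. Let $V_t^\theta$ have one independent output for each context, so that its densities are $\prod_x\rho(z_x-\theta f_t(\cdot\mid x))$. Define $\Phi_t$, $p$ and $W$ from these channels as before.

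Whichever context occurs at time $t$, we can discard the other outputs and apply the kernel of Lemma 5. So (7) holds. The proof of (8) is unchanged, and so is the implementation, with at most $nm^k$ noise vectors in place of $n$. It remains to prove that

$$W(\theta)\le(k+1)R_n(\mathcal F)\qquad\text{for }\theta=\frac{\delta^{k+1}\ln2}{4m^k}.\tag{9}$$

Fix $t$ and consider the window of rounds $\max(1,t-k),\ldots,t$. Fix the outcomes before the window, and let $U_f$ be the conditional law of the outcomes in it. We claim that $V_t^\theta\preceq U$.

Let $\max a=a(h)=1$, and put $\Delta_f=\max_{x,y}|f_t(y\mid x)-h_t(y\mid x)|$. By (6), the likelihood ratio of $f$ to $h$ in $V_t^\theta$ is at most

$$\exp(4\theta m^k\Delta_f/\delta)=2^{\delta^k\Delta_f}\le1+\delta^k\Delta_f .$$

Hence $S(a,V_t^\theta)\le\max_fa(f)(1+\delta^k\Delta_f)$.

Now let $(x,y)$ attain $\Delta_f$, and consider the function

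$$\mathbf 1\{\text{the context at time }t\text{ is }x\}\,\big(\mathbf 1\{y_t=y\}-f_t(y\mid x)\big).$$

Its values lie in an interval of length one. Its mean is zero under $U_f$, and is at least $\delta^k\Delta_f$ in absolute value under $U_h$. So the total variation distance between $U_f$ and $U_h$ is at least $\delta^k\Delta_f$. For every $f$, therefore,

$$S(a,U)\ge a(f)\sum\max(U_f,U_h)\ge a(f)(1+\delta^k\Delta_f).$$

This proves the claim.

The windows ending at the times in one residue class modulo $k+1$ tile an initial segment of the rounds. By (a), Shtarkov's sum over this segment is at most $e^{R_n(\mathcal F)}$. Replace the windows by the channels $V_t^\theta$, from the last to the first. At each step apply the claim, with the likelihood of the earlier outcomes and of the later channel outputs as the weight. This gives $\ln S(1,\bigotimes_tV_t^\theta)\le R_n(\mathcal F)$, where the product is over the residue class. Combining the $k+1$ classes by (c) proves (9). □

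### 4.3. Portfolios and regression

In portfolio selection [8], $f_t$ is an allocation of capital to $m$ assets. A nonzero market vector $x_t\in[0,\infty)^m$ multiplies the wealth by $\langle f_t,x_t\rangle$. The regret is the logarithm of the ratio of the best final wealth in $\mathcal F$ to the investor's. Unit market vectors reproduce the prediction game, so no investor can guarantee less than $R_n(\mathcal F)$.

COROLLARY 8. *The regret bound and the running time of Theorem 4 hold for portfolio selection against $\mathcal F$, even if each market vector is chosen after the investor's allocation.*

*Proof.* Use the log-concave weight $a_t(f)=\prod_{s\le t}\langle f_s,x_s\rangle$ in place of $f(y^t)$ in (4). Invest in asset $y$ in proportion to $S_y=S(a_{t-1}f_t(y),V_{>t})$. As in (7), $\sum_yS_y\le\Phi_{t-1}$. Since $S$ is sublinear in the weight, $\sum_yx_t(y)S_y\ge\Phi_t$. So the wealth is multiplied by at least $\Phi_t/\Phi_{t-1}$ in round $t$. The rest of the proof is unchanged. □

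Next consider on-line regression with a fixed design. The outcomes lie in $[0,1]$, the loss is the squared error, and the experts form a compact convex set $K\subseteq[1/4,3/4]^n$. Let $R_n^{\rm sq}(K)$ be the minimax regret.

COROLLARY 9. *There is a universal constant $C$ such that, for every such $K$, regret at most $C\,R_n^{\rm sq}(K)+2\varepsilon$ is achieved with probability at least $1-\eta$, at a cost polynomial in $n$, $1/\varepsilon$ and $\ln(1/\eta)$.*

*Proof.* View $K$ as a class of binary experts of spread at most 3, and predict the allocation $p_t$ of Corollary 8. The function $u\mapsto e^{-(u-y_t)^2/2}$ is concave on $[0,1]$. Its tangent at $p_t$ is a positive affine majorant, and so defines a market vector. With these market vectors, the regret under square loss is at most $36R_n(K)+2\varepsilon$. It remains to show that $R_n(K)\le128R_n^{\rm sq}(K)$.

Fix $h\in K$. Apply a minimax square-loss strategy for $K$ to the subclass $h+(K-h)/12$, and rescale. This gives a strategy for $K$ that accepts any outcomes within distance 3 of $h_t$ and has regret at most $144R_n^{\rm sq}(K)$.

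When this strategy outputs $q$, predict the nearest point $p\in[1/4,3/4]$ in the logarithmic game. Let $\ell(u)$ be $\ln u$ or $\ln(1-u)$, according to the outcome, and put $v=p+\frac9{16}\ell'(p)$. Then $|v-h_t|\le3$. Since $\ell''\le-16/9$ on $[1/4,3/4]$,

$$\ell(f_t)-\ell(p)\le\tfrac89\big[(p-v)^2-(f_t-v)^2\big].$$

If $|q-v|\ge|p-v|$, report the outcome $v$ to the square-loss strategy. Otherwise $p$ is an endpoint of the interval, and both $q$ and $v$ lie beyond it. Then $\ell(f_t)\le\ell(p)$, and we report the opposite endpoint, which makes the square-loss regret of the round nonnegative. In each case, the logarithmic regret of the round is at most $8/9$ of its square-loss regret. Summing over the rounds finishes the proof. □

## 5. Suboptimality of efficient predictors

One might hope that a better relaxation, or a different kind of algorithm, would remove the dependence on the spread. We now show that the factor in Theorem 4 is optimal up to a universal constant, already for binary sequences. The bound limits only the number of oracle calls, and all other computation is free.

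THEOREM 10. *Let $L\ge B\ge8$ be integers, and let $n=2B^7L^2$. For every randomized strategy making at most $e^L/(4B)$ oracle calls, there are a convex class $\mathcal F$ of static binary experts with spread at most $B$ and a sequence $y^n$ on which, with probability at least $1/2$, the regret exceeds*

$$\frac B{20}R_n(\mathcal F)+1 .$$

For fixed $B$, a guarantee with the factor $B/20$ thus needs $e^{\Omega(\sqrt n)}$ calls. Taking $L=B$ shows that, with no bound on the spread, polynomially many calls lose a factor $\Omega(n^{1/9})$.

**Remark.** Hazan and Koren [13] proved oracle lower bounds for on-line learning using classes that reveal themselves in stages. Wu [24] recently proved such a bound for classification with known instances. Those classes are not convex. By Theorem 4, a hard convex class must exploit something else. Ours uses the fact that a small change of probability matters much more where the probability itself is small.

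The following lemma will keep the later stages hidden from the oracle.

LEMMA 11. *Let at least $L$ nonnegative numbers $\omega_\beta$ be divided into bundles of size $B$. Let $H$ contain one index from each bundle, chosen uniformly and independently, and let $\mathrm{top}_L(\omega)$ be the sum of the $L$ largest numbers. With probability at least $1-e^{-L}$,*

$$\sum_{\beta\in H}\omega_\beta\le\frac2B\sum_\beta\omega_\beta+\mathrm{top}_L(\omega).$$

*Proof.* Let $\tau$ be the $L$-th largest number. The claim is trivial if $\tau=0$. Otherwise let $u_\beta=\min(\omega_\beta/\tau,1)$. Since $e^u\le1+2u$ on $[0,1]$, independence gives

$$\mathbf E\exp\sum_{\beta\in H}u_\beta\le\exp\Big(\frac2B\sum_\beta u_\beta\Big).$$

By Markov's inequality, $\sum_H\min(\omega_\beta,\tau)\le\frac2B\sum_\beta\omega_\beta+L\tau$ with probability at least $1-e^{-L}$. To conclude, add the inequality

$$\sum_{\beta\in H}(\omega_\beta-\tau)^+\le\sum_\beta(\omega_\beta-\tau)^+=\mathrm{top}_L(\omega)-L\tau.\qquad\square$$

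*Proof. (Theorem 10)* Put $\delta=1/B$ and $s=B^3L$. Divide the rounds into $B$ consecutive *phases*. Each phase has $BL$ *bundles*, each bundle has $B$ *blocks*, and each block has $2Bs$ rounds. This makes $s$ blocks and $n$ rounds in all. We identify an expert with its vector of probabilities of the outcome 1.

*The class and the sequence.* Let $\mathcal A$ be the set of vectors $a$ that equal

$$a_\beta=\tfrac12-\big(\tfrac12-\delta\big)\mu_\beta$$

throughout block $\beta$, where in each bundle the $\mu_\beta$ form a probability vector. Then $\delta\le a_\beta\le1/2$, and at most one block in a bundle has $a_\beta<1/4$. Hence, in every bundle,

$$\sum_\beta\delta/a_\beta\le1+4\delta B=5.\tag{10}$$

Mark one block in each bundle, uniformly and independently, and let $H_j$ be the set of marked blocks of phase $j$. Let $a^*\in\mathcal A$ equal $\delta$ on the marked blocks and $1/2$ elsewhere. Draw $y^n$ from $a^*$.

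Let $Q=\{x\in[0,1]^{2Bs}:\sum_ix_i\le s\}$. On the rounds of phase $j$ we define three objects.

- The set $\mathcal C_j$ consists of the vectors that belong to $Q$ on each block of $H_j$ and vanish elsewhere.
- The vector $c_j\in\mathcal C_j$ indicates the first $s$ ones of $y^n$ in each block of $H_j$, or all of them if there are fewer.
- The set $\mathcal M_j$ consists of the vectors that belong to $(2\delta+v_\beta)Q$ on each block $\beta$, for some numbers $v_\beta\in[0,1]$ with $\sum_\beta v_\beta\le L$. It does not depend on the marks.

Put

$$D_j=\{c_1\}\times\cdots\times\{c_{j-1}\}\times\mathcal C_j\times\mathcal M_{j+1}\times\cdots\times\mathcal M_B,$$

$$\mathcal F_j=\mathcal A+\delta\,\mathrm{conv}(D_1\cup\cdots\cup D_j),\qquad\mathcal F=\mathcal F_B .$$

The class $\mathcal F$ is compact and convex. Its coordinates lie in $[\delta,3/4]$, so its spread is at most $B$.

*The minimax regret is small.* Separating the parts $c_j$ from the rest, we can write any $f\in\mathcal F$ as

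$$f=\bar f+\delta x,\qquad\bar f=a+\delta(\alpha_1c_1,\ldots,\alpha_Bc_B).$$

Here $a\in\mathcal A$ and $\alpha_j\in[0,1]$, and $x\ge0$ is a convex combination of vectors from the sets $\{0\}\times\mathcal C_j\times\mathcal M_{j+1}\times\cdots\times\mathcal M_B$. On any sequence, the log-likelihood of $f$ exceeds that of $\bar f$ by at most $\sum_t\delta x_t/a_t$.

A vector of $\mathcal C_j$ contributes at most $BLs$ to this sum. By (10), a vector of $\mathcal M_i$ contributes at most $2\delta s\cdot5BL+Ls=11Ls$. So the sum is at most $12BLs$.

Round the $s$ numbers $a_\beta$ and the $B$ numbers $\delta\alpha_j$ up to multiples of $1/n$. This raises each coordinate of $\bar f$ by at most $2/n$ and keeps it at most $3/4$. The log-likelihood therefore falls by at most 8. There are at most $n^{s+B}$ rounded experts, so Proposition 1 gives

$$R_n(\mathcal F)\le12BLs+8+(s+B)\ln n\le12BLs+3s\ln n\le13BLs .\tag{11}$$

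The last step uses $3\ln n\le BL$, which holds because $n\le2(BL)^{9/2}$ and $BL\ge64$.

*The best expert does well.* The class contains $f^*=a^*+\delta(c_1,\ldots,c_B)$. The number of ones in a marked block is binomial with mean $2s$. By Chernoff's bound, it is less than $s$ with probability at most $e^{-s/4}$. There are $B^2L$ marked blocks, so with probability at least $7/8$,

$$f^*(y^n)=2^{B^2Ls}\,a^*(y^n).\tag{12}$$

*A simulated run.* Run the strategy on $y^n$, but answer its calls during phase $j$ as if the class were $\mathcal F_j$. If it becomes undefined or exceeds its budget, let it predict $1/2$ from then on.

The set $\mathcal F_j$ depends only on $H_1,\ldots,H_j$ and on the outcomes before phase $j$. Given all the marks and the strategy's random bits, the simulated run is therefore an ordinary prediction strategy $\tilde p$. Hence $\mathbf E[\tilde p(y^n)/a^*(y^n)]\le1$, and with probability at least $7/8$,

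$$\tilde p(y^n)\le8\,a^*(y^n).\tag{13}$$

*The simulated answers are correct.* Write $\sigma_D(w)=\max_{x\in D}\langle w,x\rangle$, where $w$ is restricted to the coordinates of $D$ when necessary. Consider a call $\phi$ made in phase $j$ of the simulated run, and let $f^\circ$ maximize $\phi$ on $\mathcal F_j$. By the optimality condition for concave maximization, $\phi$ has a supergradient $w$ at $f^\circ$ with $\langle w,f^\circ\rangle=\sigma_{\mathcal F_j}(w)$.

If $\sigma_{\mathcal F}(w)=\sigma_{\mathcal F_j}(w)$, then every $f\in\mathcal F$ satisfies

$$\phi(f)\le\phi(f^\circ)+\langle w,f-f^\circ\rangle\le\phi(f^\circ),$$

and the simulated answer is also correct for $\mathcal F$. For this it is enough that $\sigma_{D_i}(w)\le\sigma_{D_{i-1}}(w)$ for all $i>j$.

Let $\omega_\beta\ge0$ be the value of $\sigma_Q$ at the restriction of $w$ to block $\beta$ of phase $i$. Since $c_{i-1}\in\mathcal C_{i-1}$,

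$$\sigma_{D_i}(w)-\sigma_{D_{i-1}}(w)\le\sigma_{\mathcal C_i}(w)-\sigma_{\mathcal M_i}(w)=\sum_{\beta\in H_i}\omega_\beta-\frac2B\sum_\beta\omega_\beta-\mathrm{top}_L(\omega).$$

The vector $w$ can be chosen as a function of the random bits, the marks $H_1,\ldots,H_j$, and the outcomes in the first $j$ phases. It is thus independent of $H_i$. By Lemma 11, the right-hand side is positive with probability at most $e^{-L}$.

Take a union bound over the phases and the calls. With probability at least $3/4$ all the simulated answers are correct, and then the true run coincides with the simulated one.

*Conclusion.* With probability at least $1/2$, the two runs coincide and both (12) and (13) hold. By (11), the regret is then at least

$$B^2Ls\ln2-\ln8>\frac{13}{20}B^2Ls+1\ge\frac B{20}R_n(\mathcal F)+1 .$$

Averaging over the marks and the sequence yields a fixed pair $(\mathcal F,y^n)$ for which this happens with probability at least $1/2$ over the random bits. □

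**Remark.** The proof is unchanged if the oracle also returns the maximizer of every strictly concave $\phi$. It therefore covers Euclidean projection onto $\mathcal F$, and the membership and separation oracles derived from it. Theorem 10 concerns oracle access only. We do not know whether the same bound holds, under a complexity assumption, for explicitly given polytopes, nor whether the factor in Theorem 7 must be exponential in $k$.

## Appendix

We use the following theorem of [9]. Suppose that a convex body in $\mathbb R^d$ is given by a weak membership oracle, contains a known ball of radius $r$, and lies in a known ball of radius $R$. Then its volume can be estimated within a factor $e^{\kappa}$, with failure probability $\eta$, in time polynomial in $d$, $\ln(R/r)$, $1/\kappa$ and $\ln(1/\eta)$.

*Proof. (Proposition 3)* Let $\kappa=\varepsilon/4$. The minimum of $\Psi$ is attained within distance $\Lambda$ of the origin. By the ellipsoid method [11], find $z_0$ with $v_0=\Psi(z_0)\le\min\Psi+\kappa$. For $i\ge1$, let

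$$K_i=\{z:\Psi(z)\le v_0+i\kappa\}.$$

This convex body contains the ball of radius $\kappa/\Lambda$ about $z_0$, and it lies in the ball of radius $\Lambda+(i+1)\kappa$ about the origin. Approximate values of $\Psi$ provide a weak membership oracle for it.

Let $i(z)$ be the least $i\ge1$ with $z\in K_i$. Then $\Psi(z)\le v_0+i(z)\kappa\le\Psi(z)+2\kappa$. Hence

$$(1-e^{-\kappa})\sum_{i\ge1}e^{-v_0-i\kappa}\,\mathrm{vol}(K_i)=\int e^{-v_0-i(z)\kappa}\,dz$$

is within a factor $e^{2\kappa}$ of $\int e^{-\Psi}$.

By convexity, $K_i-z_0\subseteq i(K_1-z_0)$, so $\mathrm{vol}(K_i)\le i^d\,\mathrm{vol}(K_1)$. The series can therefore be cut after a number of terms polynomial in $d$ and $1/\kappa$, at the cost of a factor $e^\kappa$. Estimating each remaining volume within a factor $e^\kappa$, with the failure probability divided among the terms, completes the proof. □

## References

1. Alonso-Gutiérrez, D., M. A. Hernández Cifre, and J. Yepes Nicolás: 2021, 'Further Inequalities for the (Generalized) Wills Functional'. *Communications in Contemporary Mathematics* **23**.
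2. Applegate, D. and R. Kannan: 1991, 'Sampling and Integration of Near Log-concave Functions'. In: *Proceedings of the 23rd ACM Symposium on Theory of Computing*.
3. Barron, A., T. Roos, and K. Watanabe: 2014, 'Bayesian Properties of Normalized Maximum Likelihood and its Fast Computation'. arXiv:1401.7116.
4. Bhatt, A., N. Haghtalab, and A. Shetty: 2023, 'Smoothed Analysis of Sequential Probability Assignment'. arXiv:2303.04845.
5. Bilodeau, B., D. Foster, and D. Roy: 2020, 'Tight Bounds on Minimax Regret under Logarithmic Loss via Self-Concordance'. arXiv:2007.01160.
6. Blackwell, D.: 1953, 'Equivalent Comparisons of Experiments'. *Annals of Mathematical Statistics* **24**, 265–272.
7. Cesa-Bianchi, N. and G. Lugosi: 2001, 'Worst-case Bounds for the Logarithmic Loss of Predictors'. *Machine Learning* **43**, 247–264.
8. Cover, T. and E. Ordentlich: 1996, 'Universal Portfolios with Side Information'. *IEEE Transactions on Information Theory* **42**, 348–363.
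9. Dyer, M., A. Frieze, and R. Kannan: 1991, 'A Random Polynomial-time Algorithm for Approximating the Volume of Convex Bodies'. *Journal of the ACM* **38**, 1–17.
10. Gaillard, P. and S. Gerchinovitz: 2015, 'A Chaining Algorithm for Online Nonparametric Regression'. In: *Proceedings of the 28th Conference on Learning Theory*.
11. Grötschel, M., L. Lovász, and A. Schrijver: 1988, *Geometric Algorithms and Combinatorial Optimization*. Springer.
12. Hardt, M. and K. Talwar: 2010, 'On the Geometry of Differential Privacy'. In: *Proceedings of the 42nd ACM Symposium on Theory of Computing*.
13. Hazan, E. and T. Koren: 2016, 'The Computational Power of Optimization in Online Learning'. In: *Proceedings of the 48th ACM Symposium on Theory of Computing*.
14. Jia, Z., Y. Polyanskiy, and A. Rakhlin: 2025, 'On the Minimax Regret of Sequential Probability Assignment via Square-Root Entropy'. arXiv:2503.17823.
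15. Kalai, A. and S. Vempala: 2002, 'Efficient Algorithms for Universal Portfolios'. *Journal of Machine Learning Research* **3**, 423–440.
16. Kotłowski, W., W. Koolen, and A. Malek: 2016, 'Online Isotonic Regression'. In: *Proceedings of the 29th Conference on Learning Theory*.
17. Lovász, L. and S. Vempala: 2006, 'Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization'. In: *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*.
18. Mourtada, J.: 2023, 'Universal Coding, Intrinsic Volumes, and Metric Complexity'. arXiv:2303.07279.
19. Narayanan, H. and A. Rakhlin: 2013, 'Efficient Sampling from Time-Varying Log-Concave Distributions'. arXiv:1309.5977.
20. Opper, M. and D. Haussler: 1997, 'Worst Case Prediction over Sequences under Log Loss'. In: *The Mathematics of Information Coding, Extraction, and Distribution*. Springer.
21. Prékopa, A.: 1973, 'On Logarithmic Concave Measures and Functions'. *Acta Scientiarum Mathematicarum* **34**, 335–343.
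22. Rakhlin, A., O. Shamir, and K. Sridharan: 2012, 'Relax and Randomize: From Value to Algorithms'. In: *Advances in Neural Information Processing Systems 25*.
23. Shtarkov, Y.: 1987, 'Universal Sequential Coding of Single Messages'. *Problems of Information Transmission* **23**(3), 3–17.
24. Wu, C.: 2026, 'The Complexity of Oracle-Efficient Realizable Transductive Learning'. arXiv:2611.28757.
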